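\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\D}{\mathbf D}
\newcommand{\U}{\mathbf U}
\newcommand{\Z}{\mathbf Z}
\newcommand{\K}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cvx}{cvx}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\poly}{poly}

\title{Online Convex Matrix Factorization with Global Optimality Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex matrix factorization (cvxMF) describes a dataset by $k$ basis vectors that are averages of samples. Its objective is non-convex, and existing online algorithms are only known to approach stationary points. We give a polynomial-time online algorithm that selects $O(k/\eps)$ samples which, used as a dictionary, come within $\eps$ of the \emph{global} optimum of batch cvxMF on an $\Omega(\eps)$ fraction of the stream. The guarantee holds for every bounded distribution and also covers archetypal analysis. The number of stored samples depends neither on the dimension nor on the length of the stream. For a dataset read in arbitrary order, $\tilde O((k/\eps)^{1/3})$ passes suffice to come within $\eps$ of the $\ell_1$-regularized optimum over all the data. Both the size $k/\eps$ and the exponent $1/3$ are optimal. A near-optimal factorization with exactly $k$ bases can also be found in constant memory, but we show that insisting on exactly $k$ bases makes the product of memory and passes exponential in $1/\eps$. The main observation is that the convexity constraint, which was introduced for interpretability, turns the hard step of the Frank--Wolfe method into a facility location problem over the samples.
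\end{abstract}

\section{Introduction}

Matrix factorization (MF) represents each sample of a dataset by a combination of $k$ basis vectors. In convex MF (cvxMF)~\cite{DLJ} and in archetypal analysis~\cite{CB}, every basis vector must be an average of samples, so that it can be explained by pointing at data. Both objectives are non-convex, and they are usually minimized by alternating methods that may stop far from the best factorization~\cite{survey}.

For data that arrive sequentially, Mairal, Bach, Ponce and Sapiro~\cite{MBPS} gave an online MF algorithm that approaches the stationary points of the expected loss. Agarwal, Peng and Milenkovic~\cite{APM} carried the method over to cvxMF by keeping a constant-size \emph{representative set} of samples for each basis vector. Their analysis addresses nearly uniform distributions, involves an error of order $t^{-2/(m+2)}$ after $t$ samples in dimension $m$, and again concludes stationarity. Later work on online MF added dependent data and convergence rates~\cite{LNB,Lyu}, still for stationarity. This leaves open the question behind representative sets: can an algorithm that retains a bounded number of samples do as well as the \emph{best} convex factorization computed in batch?

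We show that it can, assuming nothing about the data except boundedness. Our main algorithm works in $p$ rounds and runs in polynomial time. It selects $kp+1$ samples whose loss, when they are all used as basis vectors, exceeds the global optimum for $k$ convex bases by $O(1/p)$. A round is either a block of an i.i.d.\ stream or a pass over an arbitrarily ordered dataset. A second algorithm returns exactly $k$ bases, each with a representative set of size $p$, at the price of a much larger constant memory. A third reaches error $\eps$ in $\tilde O((k/\eps)^{1/3})$ passes and polynomial time. The method also gives a global guarantee for the unconstrained problem of~\cite{MBPS}, in polynomial time for each fixed accuracy and regularization.

We complement the algorithms with three unconditional lower bounds. Error $\eps$ requires $\Omega(k/\eps)$ representative samples. It requires $\Omega(\eps^{-1/3})$ passes unless the memory is linear in the size of the dataset. And if exactly $k$ bases are demanded, then memory times passes must be $2^{\Omega(1/\eps)}$, already for $k=1$. Enlarging the dictionary is therefore necessary for a streaming algorithm with polynomial resources.

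To our knowledge, no polynomial-time guarantee of this kind has been published for cvxMF or archetypal analysis, even offline. Coresets and dimension reduction for archetypal analysis~\cite{MB,HOWX} shrink the instance but leave a non-convex problem to be solved. Global results for related factorizations need separability or time exponential in $k$~\cite{AGKM,DDWY}. Blum, Har-Peled and Raichel~\cite{BHR} select few points whose hull is close to every sample, and~\cite{BBKLY} studies that task in streams; there the benchmark is a subset of the data and the error is a Hausdorff distance. Two lines of work are closest to ours. Krause and Cevher~\cite{KC} and Das and Kempe~\cite{DK} select a dictionary from a finite list by submodular methods, under incoherence or restricted eigenvalue conditions. Bhaskara and Tai~\cite{BT} learn a dictionary for arbitrary data by adding vectors that correlate with the current residuals, and they enlarge both the dictionary and the sparsity of the codes. We need no incoherence, and we pay the same penalty on the codes as the benchmark. Convexifying MF by letting the dictionary grow goes back to~\cite{BMP}, and using the data as the dictionary to~\cite{Esser}.

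Section~\ref{sec:model} defines the losses and the benchmark, and Section~\ref{sec:alg} presents the main algorithm. The upper bounds appear in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:lower}. Complete proofs are in the Supplement.

\section{Notation and Problem Formulation}\label{sec:model}

We write $[l]=\{1,\dots,l\}$, $a_+=\max\{a,0\}$, and $\Ball$ for the Euclidean unit ball of $\R^m$. A matrix is identified with the list of its columns, and $\cvx(\cdot)$ is the convex hull. For a dictionary $\D$ with any number of columns and a random sample $X\in\R^m$, let
\[
\ell(x,\D)=\min_\alpha\ \tfrac12\|x-\D\alpha\|^2+\rho(\alpha),\qquad g(\D)=\E\,\ell(X,\D).
\]
We consider three penalties $\rho$.
\begin{itemize}
\item[(M1)] $\rho(\alpha)=\lambda\|\alpha\|_1$ with $0<\lambda\le1$. This is the loss of~\cite{APM,MBPS}.
\item[(M2)] $\rho(\alpha)=\lambda\|\alpha\|_1$ with $0\le\lambda\le1$, subject to $\alpha\ge0$. The case $\lambda=0$ is the loss of~\cite{DLJ}.
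\item[(M3)] $\rho(\alpha)=0$, subject to $\alpha\ge0$ and $\|\alpha\|_1=1$. This is archetypal analysis~\cite{CB}.
\end{itemize}
Multiplying $\alpha$ by a column-stochastic matrix preserves these constraints and does not increase $\rho$. Hence
\begin{equation}\label{eq:mono}
\ell(x,S)\le\ell(x,\D)\quad\text{whenever }\D\subset\cvx(S).
\end{equation}

Let $\ell_B$ and $g_B$ be defined like $\ell$ and $g$, with the extra constraint $\|\alpha\|_1\le B$. As explained in Section~\ref{sec:conv}, this constraint is vacuous except in (M2) with $\lambda=0$. The global optimum of cvxMF over a finite set $Y$ is
\[
\opt(Y)=\min\{g_B(\D):\ \D\in\R^{m\times k},\ \D\subset\cvx(Y)\}.
\]
We study two ways of accessing the data.

\emph{Online model.} Independent copies of $X$ arrive one at a time and cannot be revisited. For a given batch size $N$, the benchmark is $\OPT=\E\opt(\{X_1,\dots,X_N\})$. No batch cvxMF method can do better with $N$ samples, even with unlimited computation and knowledge of the distribution. As $N\to\infty$, the benchmark decreases to the global optimum over the convex hull of the support of $X$.

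\emph{Multi-pass model.} A dataset $Y$ of $n\ge3$ points is read in an arbitrary order, possibly several times. Here $X$ is uniform on $Y$ and $\OPT=\opt(Y)$.

Algorithms are stated in real arithmetic. The lower bounds count bits of memory.

\section{Online Algorithm}\label{sec:alg}

Let $S$ be the current set of representatives. For a sample $x$, let $v=S\alpha$ be its optimal reconstruction, which is unique by strict convexity, and let $u=x-v$ be the residual. We score the usefulness of a candidate $y$ to $x$ by
\[
\phi_S(x,y)=\begin{cases}
(|\ip uy|-\lambda)_+&\text{in (M1)},\\
(\ip uy-\lambda)_+&\text{in (M2)},\\
\ip u{y-v}_+&\text{in (M3)}.
\end{cases}
\]
A set $A$ of candidates is scored by letting each sample use its favorite member. In expectation, and on test samples $z_1,\dots,z_w$, this gives
\[
F_S(A)=\E\max_{y\in A}\phi_S(X,y)^2,\qquad
\hat F_S(A)=\frac1w\sum_{i=1}^w\max_{y\in A}\phi_S(z_i,y)^2,
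\]
with value $0$ for $A=\emptyset$. These are facility location functions, so they are monotone and submodular in $A$.

We maximize $\hat F_S$ with \textsc{Sieve-Streaming}~\cite{BMKK}. For a nonnegative monotone submodular function, this deterministic one-pass algorithm returns at most $k$ elements whose value is at least $1/3$ of that of any $k$ elements of the stream. It stores $O(k\log 2k)$ elements and computes $O(\log2k)$ marginal gains per element.

\begin{algorithm}[h]
\caption{Online cvxMF by residual coverage}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $k$, the number of rounds $p$, and the block length $N$.
\STATE \textbf{Initialization:} Let $w$ be the least positive integer with $w\ge288kp^4\ln(4w+2)$. Let $S_0$ consist of the first sample.
\FOR{$t=1$ to $p$}
\STATE Draw $w$ fresh test samples and compute their residuals with respect to $S_{t-1}$.
\STATE Run \textsc{Sieve-Streaming} for $\hat F_{S_{t-1}}$ on the block $Y_t$ of the next $N$ samples. Call the result $A_t$.
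\STATE Set $S_t=S_{t-1}\cup A_t$ and discard the test samples.
\ENDFOR
\RETURN $S_p$.
\end{algorithmic}
\end{algorithm}

In the multi-pass model, $Y_t$ is the whole dataset, and the test samples are drawn by $w$ independent reservoirs during the preceding pass.

Since $w=O(kp^4\log2kp)$, the algorithm stores a number of vectors that is nearly linear in $k$ and independent of $m$, $N$ and $n$. A candidate is processed in $O(w(m+\log2k))$ operations. Each round also solves $w$ convex quadratic programs with $O(kp)$ variables. Only inner products of samples are needed, so kernels can be used as well.

\section{Convergence Analysis}\label{sec:conv}

The following two assumptions are in force throughout.
\begin{itemize}
\item[(\textbf A.1)] \textbf{The samples are bounded.} We normalize them so that $X\in\Ball$.
\item[(\textbf A.2)] \textbf{The codes of the benchmark have $\ell_1$-norm at most $B$, where $B\ge1$.} In (M3) this is automatic with $B=1$. If $\lambda>0$, comparison with $\alpha=0$ shows that it is automatic with $B=\max\{1,1/(2\lambda)\}$. We use these values, so that $g_B=g$. In (M2) with $\lambda=0$, the number $B$ is a free parameter that restricts the benchmark.
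\end{itemize}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
In (M1), (M2) and (M3), Algorithm~\ref{alg:main} returns at most $kp+1$ samples, and
\[
\E\,g(S_p)\le\OPT+768B^2/p .
\]
It reads $1+p(w+N)$ samples in the online model and makes $p+1$ passes in the multi-pass model.
\end{theorem}

If $\lambda>0$ and the samples have unit norm, then $\OPT\ge\lambda/2$ (take $u=\lambda x$ in~\eqref{eq:weak} below). The bound is then a multiplicative approximation with ratio $1+O(1/(\lambda^3p))$.

The next theorem has the output format of~\cite{APM}: $k$ bases, each with its own representative set.

\begin{theorem}\label{thm:exact}
In (M1), (M2) and (M3), there is an algorithm that stores at most $C=\exp(\poly(k,p,B))$ vectors and returns a dictionary $\D$ with exactly $k$ columns, each a convex combination of $p$ stored samples, such that $\E\,g(\D)\le\OPT+O(B^2/p)$. It reads at most $CN$ samples in the online model and makes $p+1$ passes in the multi-pass model.
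\end{theorem}

For the regularized losses, far fewer passes suffice.

\begin{theorem}\label{thm:fast}
Consider (M1) or (M2) with $\lambda>0$ in the multi-pass model, and let $0<\eps\le1$. There is a polynomial-time algorithm that stores $\poly(k,B,1/\eps,\log n)$ vectors, makes
\[
O\Bigl(\bigl(kB^2\ln^2n/\eps\bigr)^{1/3}\,\ln^2(2kB\ln n/\eps)\Bigr)
\]
passes, and returns a set $S$ of at most $\lceil kB^2/\eps\rceil$ samples with $\E\,g(S)\le\OPT+O(\eps)$.
\end{theorem}

Without the convexity constraint, the samples no longer serve as candidates, but a longer list does. Taking $\K=\Ball$ and (M1) below gives the problem of~\cite{MBPS}. Taking the nonnegative part of $\Ball$ and (M2) gives sparse nonnegative MF.

\begin{theorem}\label{thm:free}
Let $\K\subset\Ball$ be nonempty, closed and convex. There is an online algorithm that reads $pw$ samples, stores $O(w)$ vectors, and returns at most $kp+1$ points $S\subset\K$ with
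\[
\E\,g(S)\le\min_{\D\in\K^k}g_B(\D)+768B^2/p .
\]
It performs $(2kp)^{O(p^2)}\poly(m)$ operations and projections onto $\K$.
\end{theorem}

The analysis rests on five lemmas. Lemma~\ref{lem:gap} is a Frank--Wolfe inequality~\cite{FW,Jaggi} in which every sample takes its own step. It shows that one quantity controls both the progress of a round and the distance from any competing dictionary.

\begin{lemma}\label{lem:gap}
For all finite $S,A,\D\subset\Ball$ with $S$ and $\D$ nonempty,
\[
g(S\cup A)\le g(S)-\tfrac18F_S(A),\qquad g(S)\le g_B(\D)+B\sqrt{F_S(\D)}.
\]
\end{lemma}

Lemma~\ref{lem:vertex} is where the convexity constraint enters. An optimal basis vector may be an average of very many samples, but for the score a single sample is as good.

\begin{lemma}\label{lem:vertex}
If $\D$ has $k$ columns in $\cvx(Y)$, then some $A\subset Y$ with $|A|\le k$ has $\hat F_S(A)\ge\hat F_S(\D)$.
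\end{lemma}

The next two lemmas show that a test set of constant size cannot be overfitted, however many candidates are tried. The first is a version of the covering bound of Zhang~\cite{Zhang}.

\begin{lemma}\label{lem:cover}
Let $\K\subset\Ball$ be nonempty, closed and convex, and let $u_1,\dots,u_q$ have norm at most $2$. One can enumerate a list $\mathcal C\subset\K$ of at most $(2q+1)^{4p^2}$ points such that every $y\in\K$ has some $\tilde y\in\mathcal C$ with $\max_i|\ip{u_i}{y-\tilde y}|\le1/p$.
\end{lemma}

\begin{lemma}\label{lem:sample}
Let $z_1,\dots,z_w$ be independent copies of $X$, and let $\hat g_B(\D)=\frac1w\sum_i\ell_B(z_i,\D)$.
\begin{itemize}
\item[P1)] For fixed $S$ and $w$ as in Algorithm~\ref{alg:main}, $\ \E\sup_{A\subset\Ball,\,|A|\le k}\bigl(\hat F_S(A)-8F_S(A)\bigr)\le11/p^2$.
\item[P2)] For all $s$ and $p$ there is $w=\poly(s,p)$ with $\ \E\sup_{\D\in\Ball^s}|\hat g_B(\D)-g_B(\D)|=O(B^2/p)$.
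\end{itemize}
\end{lemma}

The last lemma solves the resulting recurrence. The competitor may change from round to round, which lets us compete with the optimum of a random batch.

\begin{lemma}\label{lem:rec}
Suppose that $S_t=S_{t-1}\cup A_t$, where $A_t\subset\Ball$ has at most $k$ points and each round uses $w$ fresh test samples. Let $\D_t\subset\Ball$ be random dictionaries with $\E\,g_B(\D_t)=\nu$ and
\[
\E\,\hat F_{S_{t-1}}(A_t)\ge\tfrac16\,\E\,F_{S_{t-1}}(\D_t)-1/p^2\qquad\text{for all }t\in[p].
\]
Then $\E\,g(S_p)\le\nu+768B^2/p$.
\end{lemma}

\section{Lower Bounds}\label{sec:lower}

The algorithms below may be randomized and computationally unbounded. They produce their output from the memory state at the end of the last pass.

\begin{theorem}\label{thm:lower}
Consider (M1) or (M2) with $\lambda=1/16$ in the multi-pass model. There is a constant $c>0$ such that the following hold for all sufficiently small $\eps$.
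\begin{itemize}
\item[(a)] For all $k$ and $s$ there is a dataset in which every set $S$ of at most $s$ samples has $g(S)\ge\OPT+ck/(s+k)$.
\item[(b)] Let $k\ge1$ and $n\ge n_0(\eps)$. Suppose that an algorithm makes at most $c\eps^{-1/3}$ passes and, on every dataset of $n$ points in dimension $O(\eps^{-4/3}\log n)$, returns a set $S$ of samples with $\E\,g(S)\le\OPT+\eps$. Then it uses at least $c\eps^{7/3}n$ bits.
\item[(c)] Let $k=1$. Suppose that an algorithm makes $P$ passes with $M$ bits and, on every dataset $Y$ of $2^{O(1/\eps)}$ points in dimension $O(1/\eps)$, returns a single $d\in\cvx(Y)$ with $\E\,g(d)\le\OPT+\eps$. Then $PM\ge2^{c/\eps}$.
\end{itemize}
\end{theorem}

By~\eqref{eq:mono}, parts (a) and (b) apply to any method that builds its bases from representative samples. Part (a) also holds online once $N$ is large. For fixed $\lambda$, the number of representatives in Theorems~\ref{thm:main}--\ref{thm:fast} is therefore optimal up to a constant factor. For fixed $k$ and $\lambda$, Theorem~\ref{thm:fast} and part (b) determine the number of passes as $\eps^{-1/3}$, up to logarithmic factors. Part (c) shows that the multi-pass form of Theorem~\ref{thm:exact} cannot have polynomial memory.

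We do not determine the optimal dependence of the number of passes on $k$. We also leave open how far the factor $p$ between the stream length and the batch size in Theorem~\ref{thm:main} can be reduced.

\appendix
\section*{Supplement}

We repeatedly use the inequality
\begin{equation}\label{eq:young}
\tfrac12\|x-v\|^2\ge\ip u{x-v}-\tfrac12\|u\|^2,
\end{equation}
which holds for all $x,v,u$. In (M1) and (M2) it implies that
\begin{equation}\label{eq:weak}
\ell(x,S)\ge\ip ux-\tfrac12\|u\|^2\quad\text{if }|\ip uy|\le\lambda\text{ for all }y\in S.
\end{equation}
For points and dictionaries in $\Ball$, we have $0\le\ell\le\ell_B\le2$, residuals have norm at most $2$, and $0\le\phi_S\le4$. The function $\phi_S(x,\cdot)$ is convex, and $|\phi_S(x,y)-\phi_S(x,y')|\le|\ip u{y-y'}|$, where $u$ is the residual of $x$.

\section{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $x$, with optimal code $\alpha$, reconstruction $v=S\alpha$ and residual $u$. Let $y\in\Ball$ and $\phi=\phi_S(x,y)$. In (M1) and (M2), give $y$ a coefficient of size $\phi$ with the sign of $\ip uy$. The loss changes by $-\phi^2+\phi^2\|y\|^2/2\le-\phi^2/2$. In (M3), replace $v$ by $v+\tau(y-v)$ with $\tau=\phi/4\le1$. The loss changes by at most $-\tau\phi+2\tau^2=-\phi^2/8$. Choosing the best $y\in A$ for each $x$ gives the first inequality.

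For the second, let $\beta$ be an admissible code for $\D=(d_j)$ with $\|\beta\|_1\le B$. In (M1) and (M2), optimality of $\alpha$ under rescaling gives $\ip uv=\rho(\alpha)$, so $\ell(x,S)=\ip ux-\frac12\|u\|^2$. By~\eqref{eq:young},
\[
\ell(x,S)-\tfrac12\|x-\D\beta\|^2-\rho(\beta)\le\sum_j\bigl(\beta_j\ip u{d_j}-\lambda|\beta_j|\bigr)\le B\max_j\phi_S(x,d_j).
\]
In (M3) we have $\ell(x,S)=\ip u{x-v}-\frac12\|u\|^2$. The middle expression becomes $\sum_j\beta_j\ip u{d_j-v}$, and the same bound follows. Now take the best $\beta$, average over $x$, and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vertex}]
Since $\phi_S(x,\cdot)$ is nonnegative and convex, $\hat F_S(\D)$ is convex in each column. A convex function on $\cvx(Y)$ attains its maximum on $Y$. So the columns can be moved to points of $Y$, one at a time, without decreasing $\hat F_S$.
\end{proof}

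\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We use the perceptron argument. Let $\Pi$ be the projection onto $\K$. Start from $\tilde y=\Pi(0)$, so that $\|y-\tilde y\|\le1$. While $\sigma\ip{u_i}{y-\tilde y}>1/p$ for some $i$ and some sign $\sigma$, replace $\tilde y$ by $\Pi(\tilde y+\sigma u_i/(4p))$. Each step lowers $\|y-\tilde y\|^2$ by at least $\frac1{2p^2}-\frac1{4p^2}$, so there are at most $4p^2$ steps. Let $\mathcal C$ consist of the outcomes of all sequences of at most $4p^2$ pairs $(i,\sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
P1) Let $\hat F'_S$ be the score on an independent test set $z_1',\dots,z_w'$. By Jensen's inequality it suffices to bound $\E\sup_A(\hat F_S(A)-8\hat F'_S(A))$. Apply Lemma~\ref{lem:cover} to $\K=\Ball$ and the $2w$ residuals. Replacing each point of $A$ by its approximation gives a set $\tilde A\subset\mathcal C$. On each of the $2w$ samples, the maxima $h$ and $\tilde h$ of $\phi_S$ over $A$ and $\tilde A$ differ by at most $1/p$. Thus $\tilde h^2/2-p^{-2}\le h^2\le2\tilde h^2+2p^{-2}$, and
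\[
\hat F_S(A)-8\hat F'_S(A)\le2\bigl(\hat F_S(\tilde A)-2\hat F'_S(\tilde A)\bigr)+10/p^2 .
\]
There are at most $H=(4w+2)^{4kp^2}$ sets $\tilde A$.

Swap each pair $(z_i,z_i')$ independently with probability $1/2$. This changes neither the distribution nor $\mathcal C$. For fixed $\tilde A$, let $a,b\in[0,16]$ be the values of $\tilde h^2$ on one pair. The pair contributes $\xi=-\frac12(a+b)\pm\frac32(a-b)$ to $w(\hat F_S(\tilde A)-2\hat F'_S(\tilde A))$. Since $(a-b)^2\le16(a+b)$,
\[
\E\,e^{\xi/36}\le\exp\Bigl(-\frac{a+b}{72}+\frac{9(a-b)^2}{8\cdot36^2}\Bigr)\le1 .
\]
By independence and Jensen's inequality, the expected maximum over $\tilde A$ of the sum of the $w$ contributions is at most $36\ln H$. The total is at most $72\ln H/w+10/p^2\le11/p^2$.

P2) Write
\[
\ell_B(x,\D)=\tfrac12\|x\|^2+\min_{\|\alpha\|_1\le B}\bigl(-\alpha^T\D^Tx+\tfrac12\alpha^T\D^T\D\alpha+\rho(\alpha)\bigr).
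\]
Given $z_1,\dots,z_w$, apply Lemma~\ref{lem:cover} to these vectors. Group the dictionaries by the approximations of their columns and by their Gram matrices rounded down to multiples of $1/p$. There are at most $H=(2w+1)^{4sp^2}(2p+1)^{s^2}$ groups. Within a group, $\ell_B(z_i,\D)$ varies by at most $2B/p+B^2/(2p)$. Symmetrization and Massart's finite class lemma bound the expected supremum by $O(B^2/p+\sqrt{\ln H/w})$. This is $O(B^2/p)$ for a suitable $w=\poly(s,p)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Let $\Delta_t=\E\,g(S_t)-\nu$, a nonincreasing sequence. The second inequality of Lemma~\ref{lem:gap} and Jensen's inequality give $\E F_{S_{t-1}}(\D_t)\ge(\Delta_{t-1})_+^2/B^2$. By the hypothesis and P1),
\[
8\,\E F_{S_{t-1}}(A_t)\ge\frac{(\Delta_{t-1})_+^2}{6B^2}-\frac{12}{p^2}.
\]
The first inequality of Lemma~\ref{lem:gap} now yields
\[
\Delta_t\le\Delta_{t-1}-\frac{(\Delta_{t-1})_+^2}{384B^2}+\frac1{p^2}.
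\]
Suppose that $\Delta_p>768B^2/p$. Then all $\Delta_t$ exceed this value, so $\Delta_t\le\Delta_{t-1}-\Delta_{t-1}^2/(768B^2)$. Hence $1/\Delta_t\ge1/\Delta_{t-1}+1/(768B^2)$. Summing over $t$ gives $\Delta_p\le768B^2/p$, a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:free}}

For Theorem~\ref{thm:main}, let $\D_t$ attain $\opt(Y_t)$, so that $\E\,g_B(\D_t)=\OPT$ in both models. Lemma~\ref{lem:vertex} and the guarantee of \textsc{Sieve-Streaming} give $\hat F_{S_{t-1}}(A_t)\ge\frac13\hat F_{S_{t-1}}(\D_t)$. The test samples of round $t$ are independent of $(S_{t-1},Y_t)$, so $\E\hat F_{S_{t-1}}(\D_t)=\E F_{S_{t-1}}(\D_t)$. Lemma~\ref{lem:rec} applies.

For Theorem~\ref{thm:free}, start Algorithm~\ref{alg:main} from any point of $\K$. Replace $Y_t$ by the list $\mathcal C$ of Lemma~\ref{lem:cover} for the $w$ residuals of round $t$, generated one point at a time. Let $\D^\star$ minimize $g_B$ over $\K^k$. Approximating its columns in $\mathcal C$ gives a set of score at least $\frac12\hat F_{S_{t-1}}(\D^\star)-p^{-2}$, as in the proof of P1). Hence $\hat F_{S_{t-1}}(A_t)\ge\frac16\hat F_{S_{t-1}}(\D^\star)-p^{-2}$, and Lemma~\ref{lem:rec} applies with $\D_t=\D^\star$. The list has $(2kp)^{O(p^2)}$ entries. \qed

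\section{Proof of Theorem~\ref{thm:exact}}

We minimize many surrogate functions of the kind used in~\cite{MBPS} in parallel. Draw a test set as in P2) with $s=k$. Let $\mathcal N$ be a $1/p$-net, in the $\ell_1$-norm, of the admissible codes with $\|\alpha\|_1\le B$. We may take $|\mathcal N|\le(1+2Bp)^k$. For each $\Lambda=(\alpha_1,\dots,\alpha_w)\in\mathcal N^w$, define the convex function
\[
\hat g_\Lambda(\D)=\frac1w\sum_{i=1}^w\Bigl(\tfrac12\|z_i-\D\alpha_i\|^2+\rho(\alpha_i)\Bigr).
\]
For every $\D\in\Ball^k$,
\begin{equation}\label{eq:net}
\hat g_B(\D)\le\min_\Lambda\hat g_\Lambda(\D)\le\hat g_B(\D)+(B+2)/p .
\end{equation}

For each $\Lambda$, run the Frank--Wolfe method from $\D_0^\Lambda=0$. In round $t$, scan the block and keep, for each $j\in[k]$, the sample with the smallest inner product with column $j$ of $\nabla\hat g_\Lambda(\D^\Lambda_{t-1})$. These samples form a matrix $\mathbf E_t^\Lambda$. Set $\D_t^\Lambda=(1-\tau_t)\D^\Lambda_{t-1}+\tau_t\mathbf E^\Lambda_t$ with $\tau_t=2/(t+1)$. Since $\tau_1=1$, each column of $\D_p^\Lambda$ is a convex combination of $p$ samples. Return the dictionary $\D=\D_p^\Lambda$ with the smallest value $\hat g_\Lambda(\D_p^\Lambda)$.

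Suppose that $\D^\star\in\Ball^k$ satisfies
\begin{equation}\label{eq:dom}
\ip{\nabla\hat g_\Lambda(\D^\Lambda_{t-1})}{\mathbf E^\Lambda_t-\D^\star}\le0\quad\text{for all $t$ and $\Lambda$}.
\end{equation}
Let $e_t=\hat g_\Lambda(\D^\Lambda_t)-\hat g_\Lambda(\D^\star)$. Convexity and the bound $\|(\mathbf E^\Lambda_t-\D^\Lambda_{t-1})\alpha_i\|\le2B$ give $e_t\le(1-\tau_t)e_{t-1}+2B^2\tau_t^2$. By induction, $e_t\le8B^2/(t+1)$. With~\eqref{eq:net}, this shows that
\[
g(\D)\le g_B(\D^\star)+2\sup|\hat g_B-g_B|+O(B^2/p).
\]

In the multi-pass model,~\eqref{eq:dom} holds for the optimal dictionary, and P2) finishes the proof.

In the online model, use blocks of length $N'=kp^2|\mathcal N|^wN$. Let $\D^\star$ be optimal for an independent batch of $N$ samples, which is used only in the analysis. The gradients of round $t$ are independent of this batch and of block $t$. By exchangeability, a given batch point beats the whole block in a given direction with probability at most $1/N'$. A union bound over $N$ points, $p$ rounds and $k|\mathcal N|^w$ directions shows that~\eqref{eq:dom} fails with probability at most $1/p$. Failure adds at most $2/p$ to the expected loss. \qed

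\section{Proof of Theorem~\ref{thm:fast}}

We solve the dual of a convex relaxation and round by sampling. The solver is the following result.

\medskip\noindent\textbf{Ball acceleration}~\cite[Theorem 6]{ball}. \emph{Let $\Psi$ be strictly convex and $L$-smooth. Suppose that the starting point is within distance $R$ of the minimizer and has optimality gap at most $\eps_0$. Suppose also that, for any ball of radius $r$, an oracle returns a point of the ball within distance $\delta=r/(12+126LRr/\xi)$ of the minimizer of $\Psi$ on that ball. Then a point with gap at most $\xi$ can be found with $O((R/r)^{2/3}\log(\eps_0/\xi)\log(LR^2/\xi))$ oracle calls.} The method evaluates $\nabla\Psi$ a constant number of times per call.
\medskip

Applying this to a softmax, and sampling from the softmax weights inside each ball, follows~\cite{inside}. We show that one pass implements the oracle with a number of samples that does not depend on the dimension.

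\paragraph{The relaxation.}
Let $G=\sqrt kB$, $s=\lceil G^2/\eps\rceil$ and $\kappa=\eps/G^2$. In the first pass, draw a test matrix $\Z\in\R^{m\times w}$ as in P2) with $p=\lceil B^2/\eps\rceil$. Write $\hat g=\hat g_B$, and let $\D^\star$ attain $\OPT$. Since $s\ge k$ and $g=g_B$, it suffices to find $s$ samples with $\E\,\hat g(S)\le\hat g(\D^\star)+O(\eps)$ for each fixed $\Z$.

On $\R^{m\times w}$ we use the inner product $\ip\U{\U'}=\frac1w\mathrm{Tr}(\U^T\U')$ and its norm. For $c\in\R^w$, let $|c|_1=\frac1w\sum_i|c_i|$ and $|c|_2^2=\frac1w\sum_ic_i^2$. Define $Q(\U)=\frac12\|\U\|^2-\ip\U\Z$ and, for $y\in\Ball$,
\[
f_y(\U)=\max_{|c|_2\le G}\ \ip\U{yc^T}-\lambda|c|_1-\tfrac\kappa2|c|_2^2 ,
\]
where $c\ge0$ is also required in (M2). The maximizer $c_y$ is found by soft thresholding and rescaling, and $\nabla f_y(\U)=yc_y^T$. As a function of $\U$, $f_y$ is nonnegative, convex, $G$-Lipschitz and $1/\kappa$-smooth, with $f_y(0)=0$. It is also convex in $y$.

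Let $c_1,\dots,c_k$ be the rows of the optimal code matrix of $\Z$ for $\D^\star=(d_j)$. The Cauchy--Schwarz inequality gives $\sum_j|c_j|_2\le G$. Rescaling $c_j$ to norm $G$ shows that
\[
\ip\U{d_jc_j^T}-\lambda|c_j|_1\le\frac{|c_j|_2}G\bigl(f_{d_j}(\U)+\eps/2\bigr).
\]
Moreover $f_{d_j}\le\max_{y\in Y}f_y$. Summing over $j$ and using~\eqref{eq:young}, we obtain
\begin{equation}\label{eq:relax}
-Q(\U)-\max_{y\in Y}f_y(\U)\le\hat g(\D^\star)+\eps/2\qquad\text{for all }\U.
\end{equation}

\paragraph{Rounding.}
For a distribution $\pi$ on $Y$, let $V(\pi)=-\min_\U\bigl(Q(\U)+\E_\pi f_y(\U)\bigr)$. The minimizer satisfies $\U=\Z-\E_\pi yc_y^T$. Substituting this gives
\[
V(\pi)\ge\tfrac12\|\Z-\E_\pi yc_y^T\|^2+\lambda\,\E_\pi|c_y|_1 .
\]
Following Maurey's sampling argument, let $S$ consist of $s$ independent draws from $\pi$, and give the draw $y$ the row of coefficients $c_y/s$. The reconstruction has mean $\E_\pi yc_y^T$ and variance at most $G^2/s$. The expected penalty is $\lambda\E_\pi|c_y|_1$. Hence
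\begin{equation}\label{eq:round}
\E\,\hat g(S)\le V(\pi)+\eps/2 .
\end{equation}

\paragraph{Finding $\pi$.}
For $\eta>0$, let
\[
\Psi_\eta(\U)=Q(\U)+\eta\ln\sum_{y\in Y}e^{f_y(\U)/\eta},\qquad\pi_\U(y)\propto e^{f_y(\U)/\eta}.
\]
One pass computes $\nabla\Psi_\eta(\U)$ exactly. One pass also yields independent draws from $\pi_\U$, with one weighted reservoir per draw. Let $\eta_*$ be the largest power of $1/2$ not exceeding $\eps/\ln n$. For $\eta\ge\eta_*$, the function $\Psi_\eta$ is $1$-strongly convex and $L$-smooth with $L=1+1/\kappa+G^2/\eta_*$. Put $\xi=\eps/L\le\eta_*$.

Suppose that $\U$ minimizes $\Psi_{\eta_*}$ up to $\xi$, so that $\|\nabla\Psi_{\eta_*}(\U)\|^2\le2\eps$. Take $\pi=\pi_\U$. The function $Q+\E_\pi f_y$ is $1$-strongly convex and has the same gradient at $\U$ as $\Psi_{\eta_*}$. Therefore
\[
V(\pi)\le-Q(\U)-\E_\pi f_y(\U)+\eps .
\]
The entropy of $\pi$ is at most $\ln n$, so $\E_\pi f_y(\U)\ge\max_yf_y(\U)-\eta_*\ln n$. With~\eqref{eq:relax} and~\eqref{eq:round}, this gives $\E\,\hat g(S)\le\hat g(\D^\star)+3\eps$.

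To find such a $\U$, minimize $\Psi_\eta$ up to $\xi$ for $\eta=1,\frac12,\dots,\eta_*$ in turn. Start the first stage at $0$ and each later stage at the previous output. The initial gap of the first stage is at most $1/2$. Since $\Psi_\eta\le\Psi_{2\eta}\le\Psi_\eta+2\eta\ln n$, every stage has initial gap at most $\eps_0=3\eta\ln n$. By strong convexity we may take $R=\sqrt{6\eta\ln n}$. With $r=\eta/G$, a stage makes
\[
O\bigl((G^2\ln n/\eta)^{1/3}\ln^2(2G\ln n/\eps)\bigr)
\]
oracle calls. These bounds grow geometrically, so their sum $J$ is of the order stated in the theorem.

\paragraph{The oracle.}
Given the center $\bar\U$ of a ball, draw $y_1,\dots,y_q$ from $\pi_{\bar\U}$ in one pass. Let $\omega_y(\U)=\exp((f_y(\U)-f_y(\bar\U))/\eta)$, which lies in $[1/e,e]$ on the ball. Up to an additive constant, $\Psi_\eta=Q+\eta\ln\E_{\pi_{\bar\U}}\omega_y$. Its empirical version $\hat\Psi=Q+\eta\ln\frac1q\sum_l\omega_{y_l}$ is also $1$-strongly convex and $L$-smooth.

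Let $\U^\star$ and $\hat\U$ minimize $\Psi_\eta$ and $\hat\Psi$ on the ball. Strong convexity and the two first-order optimality conditions give
\[
\|\hat\U-\U^\star\|^2\le\ip{\nabla\hat\Psi(\hat\U)-\nabla\hat\Psi(\U^\star)}{\hat\U-\U^\star}\le\ip{\nabla\Psi_\eta(\U^\star)-\nabla\hat\Psi(\U^\star)}{\hat\U-\U^\star}.
\]
So only the gradient error at the fixed point $\U^\star$ matters. At that point, with $\Gamma=\E[\omega_y\nabla f_y]/\E\,\omega_y$,
\[
\nabla\hat\Psi-\nabla\Psi_\eta=\frac{\sum_l\omega_{y_l}(\nabla f_{y_l}-\Gamma)}{\sum_l\omega_{y_l}}.
\]
The terms of the numerator are independent, have mean zero, and have norm at most $2eG$. The denominator is at least $q/e$. Thus $\E\|\hat\U-\U^\star\|^2\le4e^4G^2/q$.

Take $q=\lceil16e^4G^2J/(\eps\delta^2)\rceil=\poly(G,1/\eps,\log n)$. Then $\|\hat\U-\U^\star\|\le\delta/2$ except with probability $\eps/J$. Projected gradient descent finds $\hat\U$ to within $\delta/2$ in polynomial time, with no further passes. We stop after at most $J$ calls. Some call fails with probability at most $\eps$, which adds $O(\eps)$ to the expected loss. \qed

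\section{Proof of Theorem~\ref{thm:lower}}

We use the standard fact that $\R^q$ contains $W$ unit vectors with pairwise inner products at most $\gamma$ in absolute value, for some $q=O(\gamma^{-2}\log W)$. Normalized random sign vectors have this property.

\subsection{The number of representatives}

Take the points $(b_j+e_{j,i})/\sqrt2$ for $j\in[k]$ and $i\in[n']$, where all the $b_j$ and $e_{j,i}$ are orthonormal. Let $\theta=(\frac12-\lambda)^2$. The $k$ cluster means show that $\OPT\le\frac12-\theta n'/(n'+1)$.

Suppose that $S$ has $s_j$ points in cluster $j$, and let $x\notin S$ belong to that cluster. The other clusters are orthogonal to it and do not help. If $s_j\ge1$, a code on cluster $j$ with sum $\sigma$ has loss
\[
\tfrac12-\tfrac\sigma2+\tfrac14(\sigma^2+\|\alpha\|^2)+\lambda\|\alpha\|_1\ \ge\ \tfrac12-(\tfrac12-\lambda)\sigma+\tfrac{\sigma^2}4(1+1/s_j).
\]
Hence $\ell(x,S)\ge\frac12-\theta+\theta/(s_j+1)$, and this also holds for $s_j=0$. By convexity, the average of $1/(s_j+1)$ over $j$ is at least $k/(s+k)$. The points of $S$ have mass at most $s/(kn')$, so part (a) follows for large $n'$.

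\subsection{The number of passes}

We reduce from pointer chasing. Alice and Bob hold maps $f_A,f_B:[W]\to[W]$. Let $i_0=1$, $i_1=f_A(i_0)$, $i_2=f_B(i_1)$, and so on. Nisan and Wigderson~\cite{NW} proved that a randomized protocol with fewer than $j$ messages that finds $i_j$ with probability $2/3$ must send $\Omega(W/j^2-j\log W)$ bits. Chain-like instances with the corresponding exponent occur in oracle lower bounds for matrix games~\cite{KS}.

\paragraph{The instance.}
Let $h=\lfloor\eps^{-1/3}/40\rfloor$ and $W=\lfloor\eps n/h\rfloor$. Build a directed graph with layers $0,\dots,h-1$. Layer $0$ is a single root, labeled $1$, and every other layer is a copy of $[W]$. Each vertex $v$, in layer $l(v)$, has one successor $v^+$. In the last layer the successor is the root. Otherwise it lies in the next layer and is given by $f_A$ if $l(v)$ is even and by $f_B$ if $l(v)$ is odd. The graph has a unique cycle $v_0,\dots,v_{h-1}$, where $v_l$ has label $i_l$.

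Choose unit vectors $e_v$, one for each vertex, with pairwise inner products at most $1/(4h^2)$ in absolute value. Choose orthonormal vectors $b,a_0,\dots,a_{h-1}$ orthogonal to them. The dimension is $O(h^4\log n)$. Put
\[
\psi(v)=a_{l(v)}+e_v,\qquad y_v=\tfrac12b+\tfrac14\bigl(\psi(v^+)-\psi(v)\bigr)\in\Ball .
\]
The dataset consists of all the $y_v$, padded to $n$ points by copies of $x=b/4$. The $y_v$ make up a fraction $\zeta\le\eps$ of it.

The $y_v$ on the cycle average to $b/2$. With this basis vector and coefficient $1/4$, the point $x$ has loss $3/128$. For every $k\ge1$, therefore, $\OPT\le(1-\zeta)\frac3{128}+\zeta/2$. Conversely,~\eqref{eq:weak} with $u=b/8$ shows that $\ell(x,S)\ge3/128$ for every set $S$ of samples.

\paragraph{Every edge of the cycle is needed.}
Suppose that $y_{v_j}\notin S$. Call $v_0,\dots,v_j$ marked, and define
\[
z=-\sum_{l=0}^{h-1}l\,a_l-h\sum_{l=0}^je_{v_l},\qquad\text{so that }\|z\|^2\le2h^3 .
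\]
Up to an error of $1/4$, the product $\ip z{\psi(v)}$ equals the potential $-l(v)-h\cdot\mathbf 1[v\text{ is marked}]$. Consider an edge that leaves a vertex $v\ne v_j$.
\begin{itemize}
\item If $v$ is marked, then $v^+$ is marked and lies in the next layer, so the potential drops by $1$.
\item If $v$ is unmarked and $v^+$ is the root, the potential drops from $-(h-1)$ to $-h$.
\item In the remaining case it drops by $1$ or by $h+1$.
\end{itemize}
Hence $-h-\frac32\le\ip z{\psi(v^+)-\psi(v)}\le-\frac12$ for all $v\ne v_j$.

Let $\tau=1/(528h^3)$ and $u=(\frac18+2\tau)b+8\tau z$. For $v\ne v_j$,
\[
\ip u{y_v}=\lambda+\tau+2\tau\ip z{\psi(v^+)-\psi(v)}\in[0,\lambda].
\]
Also $\ip ux=\frac1{32}+\frac\tau2\le\lambda$. By~\eqref{eq:weak},
\[
\ell(x,S)\ge\frac3{128}+\frac\tau4-2\tau^2-32\tau^2\|z\|^2\ge\frac3{128}+\frac1{4224h^3}.
\]
If $\E\,g(S)\le\OPT+\eps$, it follows that $S$ misses an edge of the cycle with probability at most $4224h^3\cdot\frac{3\eps}{2(1-\eps)}\le\frac13$.

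\paragraph{The protocol.}
Alice generates the points determined by $f_A$, and Bob generates the rest. They simulate $P$ passes by exchanging the $M$ bits of memory. Each $y_v$ identifies its edge, so with probability at least $2/3$ Bob can follow the cycle in $S$ from the root and announce $i_{h-1}$. This takes $2P$ messages. If $P\le h/4$, the pointer chasing bound gives $M=\Omega(W/h^3)=\Omega(\eps^{7/3}n)$ for large $n$. This proves part (b).

\subsection{Exactly one basis vector}

We reduce from disjointness of two subsets of $[W]$, whose randomized communication complexity is $\Omega(W)$~\cite{KaSch}. Let $q=\lfloor1/(2560\eps)\rfloor$. Choose $W=2^{\Omega(q)}$ unit vectors $c_1,\dots,c_W\in\R^q$ with pairwise inner products at most $1/8$. Let $e_1,\dots,e_q$ be the standard basis of $\R^q$, and let $a,b$ be two further orthonormal directions.

For each element $i$ of her set, Alice inserts $(b+a)/4+c_i/2$. For each element $i$ of his set, Bob inserts $(b-a)/4+c_i/2$. Bob also inserts equally many copies of the $2q$ background points $(b\pm e_j)/4$, enough to give them total mass at least $1-\eps$.

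Every $d\in\cvx(Y)$ has the form $(b+\Delta a)/4+c$ with $c\in\R^q$ and $\|c\|\le1/2$. Its inner products with the background points are $\lambda\pm c[j]/4\ge-\lambda$. Solving the one-variable coding problem shows that their average loss is
\[
\frac1{16}-\frac{R(d)}{64q},\qquad\text{where }R(d)=\frac{\|c\|^2}{\|d\|^2}=\frac{\|c\|^2}{\|c\|^2+(1+\Delta^2)/16}.
\]
If the sets intersect, the midpoint of a matching pair has $R(d)=4/5$.

Suppose that they are disjoint. Let $\theta_A$ and $\theta_B$ be the total weights that $d$ puts on the points of Alice and on the non-background points of Bob. Then $\Delta=\theta_A-\theta_B$, and we put $\sigma=\theta_A+\theta_B\in[|\Delta|,1]$. Near-orthogonality gives
\[
\|c\|\le\tfrac12\sqrt{\theta_A^2+\theta_B^2+\theta_A\theta_B/4}+\tfrac{1-\sigma}4\le\tfrac38\sqrt{\sigma^2+\Delta^2}+\tfrac{1-\sigma}4 .
\]
The right side increases with $\sigma$ on $[|\Delta|,1]$, since $3/(8\sqrt2)>1/4$. So $\|c\|\le\frac38\sqrt{1+\Delta^2}$, and $R(d)\le9/13$.

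The output always satisfies $g(d)\ge\OPT$. By Markov's inequality, $g(d)\le\OPT+3\eps$ with probability at least $2/3$. If the sets intersect, this forces $R(d)\ge4/5-256q\eps>9/13$. Bob can therefore decide disjointness by computing $R(d)$. Hence $PM=\Omega(W)$, which proves part (c). \qed

\end{document}
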